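\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}[1]{\textnormal{\textsc{#1}}}
\newcommand{\key}{\mathit{key}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\go}{\mathit{go}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\W}{\mathcal{W}}

\title{\bf Worst-Case RMR Complexity of Deterministic Abortable\\ Mutual Exclusion with Fetch\&Store and CAS:\\ Between $\log^{1/3} n$ and $\log^{1/2} n$ in the CC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fetch\&Store (FAS) solves mutual exclusion with $O(1)$ remote memory references (RMRs) in the worst case. Jayanti and Jayanti showed that it solves \emph{abortable} mutual exclusion with $O(1)$ \emph{amortized} RMRs, in both the Cache-Coherent (CC) and the Distributed Shared Memory (DSM) model.

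We prove that the amortization cannot be removed in either model. Every deterministic $n$-process abortable lock built from read, write, FAS and Compare\&Swap has worst-case RMR complexity $\Omega(\log^{1/3} n)$ in the CC model. In the DSM model the bound is $\Omega(\sqrt{\log\log n})$ in general, and $\Omega((\log n/\log\log n)^{1/3})$ if an abort takes polylogarithmically many steps. If an abort takes $O(1)$ steps, the bound is $\Omega(\log n/\log\log n)$ in both models. These results assume nothing about fairness, space or word size.

We also show that the same primitives can go well below $\log n/\log\log n$. We give a deterministic starvation-free abortable lock with $O(\sqrt{\log n})$ worst-case and $O(1)$ amortized RMR complexity in both models. It allocates fresh memory in each attempt, uses unbounded counters, and is not first-come-first-served. The exact exponent in the CC model, between $1/3$ and $1/2$, remains open.
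\end{abstract}

\section{Introduction}

A mutual exclusion lock lets asynchronous processes take turns in a critical section~\cite{Dijkstra}. Since a process may have to wait arbitrarily long, the cost of a lock is measured by the number of \emph{remote memory references} (RMRs), the operations that cross the interconnect.

There are two standard ways to count them. In the \emph{distributed shared memory} (DSM) model, each variable lies in the partition of one process, and an operation is an RMR when the variable lies outside the caller's partition. In the \emph{cache-coherent} (CC) model, a read leaves a copy of the variable in the reader's cache, and any other operation erases all copies. Every operation is then an RMR, except a read of a variable that the reader has cached. With Fetch\&Store (FAS), a lock can be acquired and released in $O(1)$ RMRs in both models~\cite{MCS,Craig}.

An \emph{abortable} lock also lets a waiting process give up, without having to wait for anyone~\cite{Scott}. Jayanti and Jayanti~\cite{JJ} identified as the central question about these locks whether they too can be had for $O(1)$ RMRs. They gave a short FAS algorithm that achieves this bound in the amortized sense. However, amortized bounds say little to a process with a deadline, and deadlines are one of the main reasons to abort. Their work therefore leaves the following question.

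\begin{quote}\sl
With the primitives that make ordinary locks cost $O(1)$, how many RMRs must a single attempt on an abortable lock cost?
\end{quote}

The natural guesses are $\Theta(1)$, as for ordinary locks, $\Theta(\log n)$, as for locks without FAS~\cite{AHW}, and $\Theta(\log n/\log\log n)$, as for locks that tolerate crashes~\cite{CW}. We show that all three are wrong, in both models, for deterministic algorithms that use read, write, FAS and Compare\&Swap (CAS). In the CC model the answer lies between $\log^{1/3}n$ and $\log^{1/2}n$, up to constant factors.

Section~\ref{sec:spec} specifies the problem, reviews earlier work and states the results. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:correct} proves it correct, and Section~\ref{sec:cost} bounds its cost. Section~\ref{sec:lb}, which does not depend on the algorithm, proves the lower bounds.

\section{Problem Specification, Previous Research, and Main Results}\label{sec:spec}

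\subsection{Specification of abortable mutual exclusion}

There are $n$ deterministic processes. A \emph{step} is one operation on one shared variable, followed by local computation. $\V{FAS}(X,v)$ stores $v$ in $X$, and $\V{CAS}(X,e,v)$ stores $v$ in $X$ if $X=e$. Both return the old value of $X$.

An \emph{attempt} begins when a process moves from the Remainder section to the Try section. The process returns to the Remainder either through the Critical Section (CS) and the Exit section, or through the Abort section. The CS contains no steps of the algorithm. At any point of an attempt the environment may \emph{signal} the process, which changes only that process's state. Only a signaled process may enter the Abort section. A run is \emph{fair} if no process stops taking steps in Try, Exit or Abort. The requirements are those of~\cite{J03,JJ}.

\begin{itemize}
\item \underline{Mutual Exclusion}: Two processes are never in the CS together.
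\item \underline{Wait-Free Exit}: The Exit section takes a bounded number of steps.
\item \underline{Wait-Free Abort}: A signaled process reaches the Remainder within a bounded number of its own steps. The bound is the \emph{abort-time}. The lock has \emph{Fast Abort} if the abort-time is $O(1)$.
\item \underline{Starvation-Freedom}: In a fair run in which nobody stays in the CS forever, nobody stays in Try forever.
\end{itemize}

We also use two consequences of Starvation-Freedom.

\begin{itemize}
\item \underline{Weak Progress}: In a fair run with finitely many attempts, if somebody stays in Try forever, then somebody stays in the CS forever.
\item \underline{Solo Progress}: If an unsignaled process is in Try and all others are in the Remainder, then it enters the CS when it runs alone.
\end{itemize}

\subsection{Worst-case and amortized RMR complexity}

A lock has \emph{worst-case} RMR complexity at most $x$ if no attempt performs more than $x$ RMRs. It has \emph{amortized} RMR complexity at most $x$ if every finite run with $m$ attempts contains at most $xm$ RMRs.

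\subsection{Previous research}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source}&\textbf{Primitives}&\textbf{RMRs}&\textbf{Model}\\\hline
Jayanti \cite{J03}&LL/SC&$O(\log n)$&CC, DSM\\
Lee \cite{Lee}&none&$O(\log n)$&CC, DSM\\
Alon, Morrison \cite{AM}&F\&A, CAS&$O(\log n/\log\log n)$&CC\\
Katzan, Morrison \cite{KM}&F\&A, CAS&$O(\log n/\log\log n)$&CC, DSM\\
Jayanti, Jayanti \cite{JJ}&FAS&$O(1)$ amortized&CC, DSM\\
Attiya et al.\ \cite{AHW}&CAS&$\Omega(\log n)$&CC, DSM\\\hline
\emph{This paper}&FAS, CAS&$O(\sqrt{\log n})$, and $O(1)$ amortized&CC, DSM\\
\emph{This paper}&FAS, CAS&$\Omega(\log^{1/3}n)$&CC\\
\emph{This paper}&FAS, CAS&$\Omega(\sqrt{\log\log n})$&DSM\\\hline
\end{tabular}
\caption{Bounds for deterministic abortable locks, worst-case unless marked. Reads and writes are always allowed. The Fetch\&Add (F\&A) rows assume $\Theta(\log n)$-bit words.}
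\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. The sublogarithmic deterministic locks of~\cite{AM,KM} use Fetch\&Add on $w$-bit words and cost $O(\log_w n)$ RMRs. For FAS and CAS we know of no published worst-case upper bound below $O(\log n)$, and of no published superconstant lower bound. Randomized abortable locks for the CC model appear in~\cite{PW,GW}.

The lower bounds of Attiya, Hendler and Woelfel~\cite{AHW} for mutual exclusion, and of Eghbali and Woelfel~\cite{EW} for abortable leader election, do not allow FAS. Chan and Woelfel~\cite{CW} do allow FAS and CAS in their $\Omega(\log n/\log\log n)$ bound for \emph{recoverable} locks. They hide one process's FAS under another's, and then crash the witness so that it forgets what it saw. An aborting witness forgets nothing, and it may tell others. This is the main difficulty in our lower bound.

\subsection{Our results}

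\begin{theorem}\label{thm:lb}
Consider a deterministic $n$-process algorithm that uses only read, write, FAS and CAS, and satisfies Mutual Exclusion, Wait-Free Abort and Solo Progress. Let $r,a,b\ge2$ be integers such that an attempt performs at most $r$ RMRs in Try before it is signaled, at most $a$ RMRs after it is signaled, and the abort-time is at most $b$. Then:
\begin{enumerate}
\item in the CC model, $ra\,(a+\log r)=\Omega(\log n)$;
\item in the DSM model, $ra\,(a\log b+\log r)=\Omega(\log n)$;
\item in the DSM model, regardless of $b$, $a^2+\log r=\Omega(\log\log n)$.
\end{enumerate}
This holds even if variables are unbounded in size and number, and each process makes at most one attempt.
\end{theorem}

We may take $r$ and $a$ to be the worst-case complexity, and under Fast Abort we may take $a=b=O(1)$. This gives the following bounds.

\begin{corollary}
The worst-case RMR complexity of such an algorithm is $\Omega(\log^{1/3}n)$ in the CC model. In the DSM model it is both $\Omega((\log n/\log b)^{1/3})$ and $\Omega(\sqrt{\log\log n})$. With Fast Abort it is $\Omega(\log n/\log\log n)$ in both models.
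\end{corollary}

Some restriction on the primitives is necessary, since Fetch\&Add on $n$-bit words gives $O(1)$ RMRs~\cite{AM,KM}.

\begin{theorem}\label{thm:ub}
There is a deterministic $n$-process abortable lock that uses only read, write, FAS and CAS, and satisfies Mutual Exclusion, Wait-Free Exit, Starvation-Freedom, and Wait-Free Abort with abort-time $O(\sqrt{\log n})$. In both models its RMR complexity is $O(\sqrt{\log n})$ in the worst case and $O(1)$ amortized. A run with $m$ attempts uses $O(n+m)$ words of $O(\log(n+m))$ bits.
\end{theorem}

Katzan and Morrison~\cite{KM} noted that abortable and recoverable locks had the same best known bound, and asked how the two problems are related. By Theorem~\ref{thm:ub} and~\cite{CW}, with FAS and CAS on unbounded words the abortable problem is strictly cheaper.

\section{An $O(\sqrt{\log n})$ Algorithm for CC and DSM}\label{sec:alg}

\subsection{Intuitive description of the main ideas}

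In a $K$-ary tree of locks, as used in~\cite{HW,KM}, an attempt may acquire and release a lock at every level, but it aborts from at most one. We therefore design a lock with $K$ ports whose Try and Exit cost $O(1)$, and whose Abort costs $O(\log K)$. The tree then costs $O(\log n/\log K+\log K)$, which is $O(\sqrt{\log n})$ when $\log K\approx\sqrt{\log n}$.

In the $K$-port lock, an arriving process swaps itself into a variable $\V{Tail}$ and so learns its predecessor. On exit it hands the lock to that predecessor. (Last-in-first-out handover also appears in~\cite{DK}.) A process that aborts leaves its predecessor an orphan. It does not try to bridge the gap, which may be long. Instead it puts the orphan on a list that is sorted cyclically by port. Insertions and deletions on the list cost $O(\log K)$ steps and are performed only by aborters. Serving the first orphan takes $O(1)$ steps, because it only advances a cursor.

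The list may be inconsistent while aborters work on it. So they suspend all handovers while they work, which they can do without waiting. An endless stream of aborts can thus block the lock, and the lock satisfies only Weak Progress. We restore Starvation-Freedom once, outside the tree, by round-robin promotion in the style of~\cite{HW}.

\subsection{The $K$-port lock and line-by-line commentary}

We implement load-linked and store-conditional (LL and SC) from read and CAS by attaching a version number to the value. $\V{Refresh}(X,f)$ does the following twice: perform $\V{LL}(X)$, evaluate $f$, and try to SC the result into $X$. A \emph{max-tree} over an array is a complete binary tree whose leaves are the array's entries, with all values initially $0$. $\V{Propagate}$ refreshes the ancestors of a leaf from the bottom up, each with the maximum of its two children. These tools come from~\cite{ADT,J02}.

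Algorithm~\ref{alg:port} is the lock. Here $K\ge2$ is a power of two, and a port is used by one attempt at a time. Each attempt allocates a fresh \emph{ticket} in its process's partition. A ticket $\sigma$ is \emph{live} if $\sigma\ne\bot$ and $\V{Slot}[\sigma.\mathit{port}].\mathit{ticket}=\sigma$.

\begin{algorithm}[t]
\caption{The $K$-port lock. Code for an attempt at port $i\in[0,K)$.}\label{alg:port}
\small
\textbf{Shared variables}\\
$\V{Tail}$, $\V{Hand}$: tickets, initially $\bot$.\quad $L$: a pair (owner, cursor), initially $(\bot,0)$.\\
$\V{Slot}[0..K-1]$: pairs $(\mathit{ticket},\key)$, initially $(\bot,0)$, with a max-tree over the keys.\\
$\V{Busy}[0..K-1]$: bits, initially $0$, with a max-tree.\\
$\V{Next}[0..2K-1]$: integers, initially $0$; indices are taken modulo $2K$.

\medskip
\begin{tabular}{rl}
&\underline{Section \V{Try}}\\
1&$\tau\gets$ new ticket with port $i$ and $\go=\mathit{false}$;\quad $\V{Slot}[i]\gets(\tau,\V{Slot}[i].\key)$\\
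2&$\pred\gets\V{FAS}(\V{Tail},\tau)$\\
3&$\V{Promote}()$\\
4&\textbf{wait till} $\tau.\go$ or signaled;\quad \textbf{if} signaled \textbf{then goto} \V{Abort}\\[3pt]
&\underline{Section \V{Exit}}\\
5&$\V{Hand}\gets\pred$\\
6&$\V{Slot}[i]\gets(\bot,\V{Slot}[i].\key)$\\
7&$\V{Promote}()$\\[3pt]
&\underline{Section \V{Abort}}\\
8&$\V{Busy}[i]\gets1$;\quad $\V{Propagate}(\V{Busy},i)$\\
9&$\V{SC}(L,\V{LL}(L))$;\quad $(o,P)\gets\V{LL}(L)$\\
10&\textbf{if} $o=\tau$ \textbf{then} $\V{Hand}\gets\pred$\\
11&\textbf{else if} $\pred\notin\{\bot,o\}$ \textbf{then}\\
&\qquad $j\gets\pred.\mathit{port}$;\quad $\V{CAS}(\V{Slot}[j],(\pred,\V{Slot}[j].\key),(\pred,\key_P(j)))$;\quad $\V{Repair}(j,P)$\\
12&$\V{Slot}[i]\gets(\bot,0)$;\quad $\V{Repair}(i,P)$\\
13&$\V{Busy}[i]\gets0$;\quad $\V{Propagate}(\V{Busy},i)$\\
14&$\V{Promote}()$\\[3pt]
&\underline{Procedure $\V{Promote}()$}\\
15&$(o,P)\gets\V{LL}(L)$\\
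16&\textbf{if} the root of the \V{Busy} tree is $1$ \textbf{then return}\\
17&\textbf{if} $o$ is live \textbf{then return}\\
18&$\sigma\gets\V{Hand}$\\
19&\textbf{if} $\sigma$ is not live \textbf{then}\\
&\qquad $k\gets\V{Next}[P]$;\quad \textbf{if} $k\ne0$ \textbf{then} $(\sigma,P)\gets(\V{Slot}[k\bmod K].\mathit{ticket},k)$ \textbf{else} $\sigma\gets\V{Tail}$\\
20&\textbf{if} $\sigma$ is live \textbf{and then} $\V{SC}(L,(\sigma,P))$ succeeds \textbf{then} $\sigma.\go\gets\mathit{true}$\\[3pt]
&\underline{Procedure $\V{Repair}(j,P)$}\\
21&$\V{Propagate}(\V{Slot},j)$;\quad $k\gets\key_P(j)$;\quad $x\gets\V{Prev}_P(k)$\\
22&$\V{Refresh}(\V{Next}[x],\V{Succ}_P(x))$;\quad $\V{Refresh}(\V{Next}[k],\V{Succ}_P(k))$
\end{tabular}
\end{algorithm}

Let $P$ be the cursor stored in $L$. We write $\key_P(j)$ for the integer in $(P,P+K]$ that is congruent to $j$ modulo $K$. A key stored in a slot is \emph{listed} if it exceeds $P$, and we then call the slot's ticket listed too. The array $\V{Next}$ links the listed keys in increasing order.

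Lines~1--2 make the ticket live and publish it. Lines~5--6 name the preferred heir and release the lock. Lines~8--9 suspend handovers: the busy bit stops new calls of \V{Promote}, and the SC defeats those in progress (the lock word is used similarly in~\cite{J03,KM}). An aborter that finds it owns the lock names its heir at Line~10. Otherwise it lists its predecessor at Line~11. It then removes itself, lifts the suspension and promotes (Lines~12--14). \V{Promote} tries the heir, then the first orphan, and then the latest arrival.

Two searches remain to be described. $\V{Succ}_P(x)$ looks for the least listed key above $x$. The keys in $(x,P+K]$ correspond to at most two intervals of leaves, which split into $O(\log K)$ complete subtrees. The search reads their roots in key order until it finds a value above $P$, and returns $0$ if there is none. Otherwise it descends from that root, going left if the left child exceeds $P$ and right if not. It returns $\key_P(j)$ for the leaf $j$ that it reaches. $\V{Prev}_P(k)$ is the mirror image on $(P,k)$, and returns $P$ if it finds nothing. Both take $O(\log K)$ steps, whatever values they read.

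\subsection{The full lock}

Let $\ell=\lceil\sqrt{\log_2 n}\,\rceil$ and $K=2^\ell$. Build a $K$-ary tree of height at most $\ell$, with a leaf for each process and a copy of Algorithm~\ref{alg:port} at each internal node. A process uses the port of the child it comes from.

For the amortized bound we add the lock of Jayanti and Jayanti as a fast path. We use these facts about it~\cite[Algorithm~1 and Sections~4--5]{JJ}. It uses read, write and FAS on $O(n)$ words. It satisfies Mutual Exclusion and Starvation-Freedom, exits and aborts in $O(1)$ steps, and has $O(1)$ amortized RMR complexity in both models. Its Try section consists of $O(1)$ steps and a loop, each iteration of which performs one FAS and $O(1)$ RMRs.

Define a lock $\W$ as follows. A process first tries the fast path. If it has not acquired it after $\ell$ iterations, it aborts from the fast path and climbs the tree. The holder of the fast path and the holder of the tree's root then compete in a $2$-port copy of Algorithm~\ref{alg:port}, whose CS is the CS of $\W$. To exit, a process releases its locks from the top down. To abort, it aborts from the lock it is trying and then does the same.

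Algorithm~\ref{alg:full} wraps $\W$. A ticket of this algorithm is \emph{open} if it is not $\bot$ and its $\mathit{done}$ bit is false.

\begin{algorithm}[t]
\caption{The full lock. Code for process $p\in[0,n)$.}\label{alg:full}
\small
\textbf{Shared variables}\\
$G$: a pair (owner, turn), initially $(\bot,0)$.\quad $\V{Top}$, $\V{Req}[0..n-1]$: tickets, initially $\bot$.

\medskip
\begin{tabular}{rl}
&\underline{Section \V{Try}}\\
23&$g\gets$ new ticket with $\go=\mathit{done}=\mathit{false}$;\quad $\V{Req}[p]\gets g$\\
24&try to acquire $\W$, aborting from $\W$ if $g.\go$ is set or $p$ is signaled\\
25&\textbf{if} $\W$ was acquired \textbf{then}\\
&\qquad $\V{Top}\gets g$;\quad $\V{Offer}()$;\quad \textbf{wait till} $g.\go$ or signaled;\quad exit $\W$\\
26&\textbf{if} $g.\go$ \textbf{then} enter the CS \textbf{else goto} \V{Abort}\\[3pt]
&\underline{Sections \V{Exit} and \V{Abort}}\\
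27&$g.\mathit{done}\gets\mathit{true}$;\quad $\V{Offer}()$\\[3pt]
&\underline{Procedure $\V{Offer}()$}: perform Lines 28--30 twice\\
28&$(o,t)\gets\V{LL}(G)$;\quad \textbf{if} $o$ is open \textbf{then return}\\
29&$\sigma\gets$ the first of $\V{Req}[t]$ and $\V{Top}$ that is open, or $\bot$ if neither is\\
30&\textbf{if} $\V{SC}(G,(\sigma,(t+1)\bmod n))$ succeeds \textbf{and} $\sigma\ne\bot$ \textbf{then} $\sigma.\go\gets\mathit{true}$
\end{tabular}
\end{algorithm}

\section{Proof of Correctness}\label{sec:correct}

We begin with two standard facts. Call a leaf of a max-tree \emph{settled} if its value has never changed, or if an entire call of \V{Propagate} on it has taken place since its last change.

\begin{lemma}\label{lem:tools}
(i) Let $X$ be changed only by SC. Once a process has performed LL, SC, LL, SC on $X$ after time $t$, $X$ always holds a value written by an SC whose LL came after $t$.

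(ii) A node of a max-tree is at least as large as every settled leaf below it. If all leaves below it are settled, it equals their maximum.
\end{lemma}

\begin{proof}
(i) Some SC succeeds during each of the two LL--SC pairs, and the LL of a successful SC follows the previous successful SC.

(ii) Say that a leaf is settled \emph{for} a node $v$ if it is $v$, or has never changed, or a \V{Propagate} on it that began after its last change has finished refreshing $v$. We prove the statement for this notion, by induction on the height of $v$. If an internal node $v$ has never been written, then $v$ and all leaves settled for it are $0$. Otherwise $v$ holds the maximum of two values read from its children. By~(i), at the time of those reads every leaf now settled for $v$ already had its present value and was settled for the child above it. The induction hypothesis applies to those reads.
\end{proof}

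\subsection{The $K$-port lock}

A successful SC at Line~20 is a \emph{grant} to $\sigma$. An aborter is \emph{inside} from its second LL at Line~9 until it clears its bit at Line~13.

\begin{lemma}\label{lem:freeze}
If a call of \V{Promote} makes a grant, then no aborter is inside at any time from the call's Line~16 to the grant.
\end{lemma}

\begin{proof}
Let the call read the root at time $t_1$ and grant at time $t_2$. Suppose an aborter is inside at $t\in[t_1,t_2]$. By Lemma~\ref{lem:tools}(ii), the root is $1$ from the end of the aborter's Line~8 through $t$. The root was $0$ at $t_1$, so the aborter's LL--SC pair at Line~9 lies between $t_1$ and $t$. Some SC on $L$ succeeds during that pair. Hence the SC at $t_2$ fails, a contradiction.
\end{proof}

Line~9 never changes the value of $L$. So that value is constant while anybody is inside.

\begin{lemma}\label{lem:me}
A ticket that is live and has been granted is the current owner. A grant goes to a live ticket that was never granted before. Algorithm~\ref{alg:port} satisfies Mutual Exclusion.
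\end{lemma}

\begin{proof}
A ticket is live during a single interval. An owner was seen live before its grant, and is replaced only after it is seen not live. This gives the first claim. A ticket found live at Line~20 of a granting call is therefore not an earlier owner. It could stop being live before the grant only at Line~12, which Lemma~\ref{lem:freeze} excludes. Finally, the ticket of a process in the CS is live and has been granted.
\end{proof}

It follows that an aborter finds $o=\tau$ exactly if its ticket is ever granted. So the tickets that write \V{Hand} are exactly the granted ones, and each does so while it is still live.

The \emph{successor} of $\sigma$ is the unique ticket, if any, whose FAS at Line~2 returned $\sigma$. A ticket is \emph{waiting} if it has performed Line~2, is live, and has not been granted.

\begin{theorem}\label{thm:inv}
The following statements are invariants of Algorithm~\ref{alg:port}.
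\begin{itemize}
\item[$I_1)$] If the key of $\V{Slot}[j]$ is listed, it equals $\key_P(j)$ and the slot holds a waiting ticket.
\item[$I_2)$] Every waiting ticket is in \V{Tail}, is in \V{Hand}, is listed, or has a live successor.
\item[$I_3)$] If nobody is inside and $x$ is $P$ or a listed key, then $\V{Next}[x]$ is the least listed key above $x$, or $0$ if there is none.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:inv}.

\begin{lemma}\label{lem:weak}
Algorithm~\ref{alg:port} and the lock $\W$ satisfy Mutual Exclusion and Weak Progress.
\end{lemma}

\begin{proof}
Take a fair run of Algorithm~\ref{alg:port} with finitely many attempts, in which somebody stays in Try forever and nobody stays in the CS forever. Every granted ticket eventually stops being live, and some ticket waits forever. Consider the last step that is a grant or belongs to Lines~1--2, 5--6 or 8--13. It is not a grant, because a grant is followed by Line~6 or~12. So its process next calls \V{Promote}, and the variables that this call reads no longer change.

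All busy bits are $0$ and settled, and the owner is not live, so the call passes Lines~16--17. Every live ticket is now waiting, so the waiting ticket with the latest FAS has no live successor. By $I_2$ it is in \V{Hand}, is listed, or is in \V{Tail}. By $I_1$ and $I_3$ the call selects a live ticket, and its SC succeeds. This later grant is a contradiction.

In $\W$, locks are acquired from the bottom up and released from the top down. By induction from the leaves, each port is used by one attempt at a time and Mutual Exclusion holds. Suppose, in a fair run with finitely many attempts, that somebody stays forever in the Try section of a component of $\W$. Then somebody stays forever in its CS. Unless this is the top component, that process stays forever in the Try section or CS of the next component up. Repeating the argument gives a process that stays forever in the CS of $\W$.
\end{proof}

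\subsection{Proof of starvation freedom}

\begin{theorem}
Algorithm~\ref{alg:full} satisfies Mutual Exclusion and Starvation-Freedom.
\end{theorem}

\begin{proof}
The ticket of a process in the CS was installed in $G$ and is open. An open owner is never replaced, so Mutual Exclusion holds.

Take a fair run in which nobody stays in the CS forever. Every installed ticket is eventually done, because its $\go$ bit gets set and leaving $\W$ is wait-free. Suppose $p$ stays in Try forever with ticket $g$. Then $g$ is never installed.

If infinitely many SCs on $G$ succeed, then one of them reads turn $p$ after $\V{Req}[p]$ is set to $g$, and it installs $g$. So only finitely many succeed. The final owner is eventually not open, and a call of \V{Offer} begun after that would produce another successful SC. Hence there are finitely many calls of \V{Offer}, and so finitely many attempts.

Process $p$ stays forever in the Try section or CS of $\W$. By Lemma~\ref{lem:weak}, some process stays in the CS of $\W$ forever. Its ticket is open forever and is the final value of \V{Top}. Let $t$ be the time of the last write to \V{Top} or to a $\mathit{done}$ bit. The writer then calls \V{Offer}. It never sees an open owner, since that owner would become done after $t$. So it performs two LL--SC pairs, and by Lemma~\ref{lem:tools}(i) some successful SC has its LL after $t$. That SC installs a ticket that was open after $t$, and this ticket later becomes done. This contradicts the choice of $t$.
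\end{proof}

\section{Complexity Analysis}\label{sec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Only the resource bounds remain. In both algorithms a ticket becomes the owner at most once. So its $\go$ bit, which is local in the DSM model, is set at most once, and polling it costs $O(1)$ RMRs in either model.

Apart from polling, Try and Exit of Algorithm~\ref{alg:port} take $O(1)$ steps, and Abort takes $O(\log K)$ steps. An attempt on $\W$ runs at most $\ell$ iterations of the fast path. It runs Try and Exit on at most $\ell+1$ copies of Algorithm~\ref{alg:port}, and Abort on at most one. Algorithm~\ref{alg:full} adds $O(1)$ RMRs. So the worst-case RMR complexity is $O(\ell)$. A signaled process never waits, so the abort-time is $O(\ell)$ too. Exit takes $O(1)$ steps.

Every completed iteration of the fast path contains a FAS, which is an RMR in the CC model. By the amortized bound of~\cite{JJ}, a run with $m$ attempts therefore has $O(m)$ iterations. So $O(m/\ell)$ attempts enter the tree, and they cost $O(m)$ RMRs in total, in either model. The same count shows that $O(m)$ tickets are allocated. The other variables occupy $O(n)$ words, and all counters are polynomial in $n+m$.
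\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lb}

Following~\cite{AK,CW}, we maintain many \emph{candidates} that are unaware of each other, so that any subset of them can be present in a run. When many processes are about to modify one variable, we sacrifice one of them to \emph{cover} another's operation, and we abort the cover.

The cover may pass on what it saw. We therefore first fix a run in which the covers finish with nobody hidden beneath them. In the run where a candidate is hidden, we stall each cover as soon as it could be affected, tracking this with sets like those of~\cite{J98}. The stalled processes become that candidate's \emph{carriers}. The candidate may legitimately wait for its carriers, so they must finish before we can force it to move again. Their steps need covers in turn, which creates more carriers.

The key to ending this regress is to cover each process by one that has \emph{equally few RMRs left}. All carriers then die out within $a+1$ rounds. For parts~1 and~2 of Theorem~\ref{thm:lb}, a weight argument keeps their number singly exponential in $a$.

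\subsection{Families of configurations}

Fix an algorithm as in Theorem~\ref{thm:lb}, and let $R=r+a$. We treat a write as a FAS. A process is \emph{idle} if it is in the Remainder. In our runs each process makes at most one attempt, and takes steps only in Try until it is signaled.

A step \emph{modifies} $X$ if it is a FAS on $X$, or a CAS that changes $X$. For the analysis, the state of a variable includes a \emph{stamp}: the process and step number of its last modification. The state of a process includes its history, with the stamps that it saw.

In the DSM model, a step is \emph{quiet} if it accesses the caller's partition. In the CC model, it is quiet if it reads a variable that the caller has already read with its current stamp. All other steps are \emph{charged}, and every charged step is an RMR. A process is \emph{ready} if its next step would be charged. Stamps never recur, so a ready process stays ready until it moves or is signaled. A process accesses at most $R$ distinct variables, not counting its own partition in the DSM model.

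A \emph{cell} is a process or a variable. A configuration assigns a state to each cell.

\begin{definition}
A \emph{family} consists of a \emph{base} configuration $C$, a set $J$ of processes called \emph{candidates}, and for each $j\in J$ a configuration $C_j$ and a set of cells $D_j\ni j$ called its \emph{territory}, such that:
\begin{itemize}
\item[$F_1)$] The territories are pairwise disjoint, and $C_j$ agrees with $C$ outside $D_j$.
\item[$F_2)$] For each $S\subseteq J$, the configuration $C_S$ that agrees with $C_j$ on $D_j$ for all $j\in S$, and with $C$ elsewhere, is reachable.
\item[$F_3)$] All processes are idle in $C$. In $C_j$, process $j$ is unsignaled and is in Try or the CS. All other non-idle processes in $C_j$ are signaled; they are the \emph{carriers} of $j$.
\item[$F_4)$] In the DSM model, $D_j$ contains the partition of every process that is not idle in $C_j$.
\end{itemize}
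\end{definition}

Discarding candidates leaves a family. We start with all $n$ processes as candidates and $C$ the initial configuration. In $C_j$, process $j$ has entered Try but has taken no step. The territory $D_j$ consists of $j$ and, in the DSM model, its partition.

\begin{lemma}\label{lem:private}
For each candidate $j$, let $\sigma_j$ be a finite sequence of steps from $C_j$, taken by its carriers or by $j$ in Try. Let $V_j$ contain the variables that $\sigma_j$ accesses, and let $W_j$ be the set of those it modifies. Suppose that $|V_j\setminus D_j|\le v$ for all $j$, and that each variable lies in $D_j\cup W_j$ for at most $m$ candidates $j$.

Then at least $|J|/(2mv+1)$ candidates form a family with base $C$, configurations $\sigma_j(C_j)$ and territories $D_j\cup W_j$. In this family $V_j$ avoids the territory of every other candidate.
\end{lemma}

\begin{proof}
Draw an arc from $j$ to $k\ne j$ if $V_j\setminus D_j$ meets $D_k\cup W_k$. Out-degrees are at most $mv$, so by Tur\'an's theorem there is an independent set of the stated size.

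Let $j\ne k$ belong to it, and suppose $X\in(D_j\cup V_j)\cap(D_k\cup W_k)$. If $X\notin D_j$, there is an arc from $j$ to $k$. If $X\in D_j$, then $X\in W_k\setminus D_k$ and there is an arc from $k$ to $j$. So no such $X$ exists. Thus the new territories are disjoint, and the sequences $\sigma_j$ for $j\in S$ can be run one after another from $C_S$, each with the same effect as from $C_j$.
\end{proof}

\subsection{One round}

A round turns a family into a smaller one. It is either a \emph{waiter round}, allowed only if no candidate has carriers, or a \emph{carrier round}. Let the integer $s\ge1$ bound the number of carriers of each candidate.

\paragraph{Preparation.}
In a waiter round, let $j$ take quiet steps from $C_j$ until it is ready or in the CS. This ends, by Solo Progress. We call $j$ its own only \emph{mover}. In a carrier round, let each carrier of $j$ in turn take quiet steps until it is ready or idle. This ends, by Wait-Free Abort. The movers of $j$ are the carriers that are left.

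Apply Lemma~\ref{lem:private} to these steps, including in $V_j$ the variables that the movers will access next. Quiet steps modify nothing outside $D_j$, so $m=1$ and $v=s(R+1)$ suffice. By $F_2$ and Mutual Exclusion, at most one remaining candidate $j$ is in the CS in $C_j$. Discard it, and let $N$ be the number of candidates left. Every mover of $j$ is now ready in every $C_S$ with $j\in S$.

\paragraph{Blocks and covers.}
The \emph{rank} of a signaled process is $a$ minus the number of its charged steps since the signal. An unsignaled mover has rank $a+1$. Ranks are never negative, so movers have ranks in $[1,a+1]$.

A mover of rank $h$ has \emph{type} $(X,h)$ if it is about to apply FAS to $X$. It has type $(X,e,h)$ if it is about to perform $\V{CAS}(X,e,e')$ with $e'\ne e$. Other movers have no type, and their next step cannot modify anything.

Let $T=24s^2R$. For each type, split the candidates that have a mover of that type into \emph{blocks} of exactly $T$, with fewer than $T$ left over. In each block, choose one candidate and one of its movers of that type. This mover is the block's \emph{cover}. Different blocks have different covers, and the number $M$ of blocks satisfies
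\begin{equation}\label{eq:M}
MT\le Ns .
\end{equation}
Let $A$ be the set of chosen candidates. Let $Z_j$ be the set of covers of the blocks that contain $j$. Each cover lies in $Z_j$ for exactly $T$ candidates $j$.

\paragraph{The base run.}
This run starts from $C_A$ and has three phases.
\begin{enumerate}
\item Signal each member of $A$ that is not a cover. Run the non-idle processes that are not covers, one at a time, until they are idle.
\item Let each cover take its pending step. Then signal the covers that are still unsignaled.
\item Run the covers until they are idle, under a \emph{finishing schedule} to be chosen later.
\end{enumerate}

During Phase~3, each cell $c$ has an \emph{influence set} $\Inf(c)$ of covers. Initially $\Inf(q)=\{q\}$ for each cover $q$, and all other sets are empty. When $q$ takes a step on $X$, the new sets are computed from the old ones by
\[
\Inf'(q)=\Inf(q)\cup\Inf(X),\qquad
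\Inf'(X)=\begin{cases}
\Inf(q)&\text{for a FAS,}\\
\Inf(q)\cup\Inf(X)&\text{for a CAS that modifies $X$,}\\
\Inf(X)&\text{otherwise.}
\end{cases}
\]
These sets always refer to the base run. We write $\Inf^*(c)$ for the final set of $c$.

\begin{lemma}\label{lem:round}
Suppose that $B$ is a set of at most $M/(8s)$ covers, and that $U\ge1$ is an integer with $|\Inf^*(c)\setminus B|\le U$ for every cell $c$. Let $Y$ be any set of at most $N/4$ candidates. Then the round can be completed so that every surviving candidate $j$ satisfies the following.
\begin{enumerate}
\item $j\notin Y$, $Z_j\cap B=\emptyset$, and every mover of $j$ has taken one more charged step.
\item Each carrier of $j$ is one of its movers, or a cover $q$ with $\Inf^*(q)\cap Z_j\ne\emptyset$. Such a cover has taken its Phase~2 step, and has followed the base run for as long as $\Inf(q)$ avoided $Z_j$.
\end{enumerate}
If the round began with $N_0$ candidates, at least $\lfloor N_0/(sUR)^{\kappa}\rfloor$ survive, for an absolute integer constant $\kappa$.
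\end{lemma}

\begin{proof}
\emph{Choosing the survivors.} Discard $A$, and every candidate whose territory the base run accesses. At most $2sM$ processes move in the base run, and each accesses at most $R$ variables outside the territories of $A$. By~\eqref{eq:M}, we discard at most $3sMR\le N/8$ candidates. Discard also $Y$ and the at most $T|B|\le N/8$ candidates with $Z_j\cap B\ne\emptyset$. At least $N/2$ candidates remain.

Two of them, $j$ and $k$, \emph{conflict} if for some cover $q$ either
\begin{itemize}
\item[(i)] $\Inf^*(q)$ meets both $Z_j$ and $Z_k$, or
\item[(ii)] in the DSM model, $\Inf^*(q)$ meets one of these sets, and $\Inf^*(X)$ meets the other for some $X$ in the partition of $q$.
\end{itemize}
A final influence set meets $Z_j$ for at most $UT$ remaining candidates. In~(ii), $X$ was modified in Phase~3. If $q$ modified it last, then $\Inf^*(X)\subseteq\Inf^*(q)$ and (i) holds as well. Otherwise $X$ was last modified by one of the at most $Ma$ charged steps of Phase~3. So there are at most $M(a+1)(UT)^2\le Ns(a+1)U^2T$ conflicts. By Tur\'an's theorem, there is a conflict-free set $J'$ with
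\[
|J'|\ge \frac{N}{2+8s(a+1)U^2T}.
\]
Since $q\in\Inf^*(q)$, each block contains at most one member of $J'$.

\emph{The runs.} For $S\subseteq J'$, put $Z_S=\bigcup_{j\in S}Z_j$. We define a run $E_S$ from $C_{A\cup S}$. Its Phase~1 is that of the base run, which does not touch the territories of $S$.

In Phase~2, suppose that the block of a cover $q$ contains $j\in S$. Let the movers of $j$ that have the block's type take their steps, in a fixed order. For a FAS type they go immediately before $q$, which overwrites them. For a type $(X,e,h)$ they go immediately after $q$, when $X\ne e$, so they fail. In both cases the variable ends in the same state as in the base run. The new states of $q$ and of these movers do not depend on the rest of $S$. The unsignaled covers are then signaled.

In Phase~3, follow the base schedule with omissions. Omit a FAS by $q$ if $\Inf(q)$ meets $Z_S$ just before it. Omit any other step by $q$ on $X$ if $\Inf(q)\cup\Inf(X)$ meets $Z_S$ just before it. We claim that at every point of Phase~3, for every $S$ and every cell $c$ outside the territories of $S$:
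\begin{itemize}
\item[(a)] if $\Inf(c)$ avoids $Z_S$, then $c$ has the same state in $E_S$ as in the base run;
\item[(b)] if $\Inf(c)$ meets $Z_j$ for some $j\in S$, then $c$ has the same state in $E_S$ as in $E_{\{j\}}$.
\end{itemize}
Both hold when Phase~3 begins. Consider a base step by $q$ on $X$. If it is not omitted, then by~(a) $q$ is indeed about to perform this operation. If $\Inf(q)\cup\Inf(X)$ avoids $Z_S$, the step has the same effect as in the base run, and the claim is preserved.

Otherwise this union meets $Z_j$ for exactly one $j\in S$, because it is contained in $\Inf^*(q)$ and $S$ has no conflicts. By~(a) and~(b), each of $q$ and $X$ has the same state in $E_S$ and $E_{\{j\}}$. The step is taken in both runs or omitted in both, so (b) is preserved. As for~(a), the new set of $q$ meets $Z_j$, and the new set of $X$ avoids $Z_j$ in only two cases. In the first, the base step does not modify $X$ and the old $\Inf(X)$ avoids $Z_j$. Then the step is omitted and $X$ keeps its base state. In the second, the step is a FAS and the old $\Inf(q)$ avoids $Z_j$. Then $q$ performs it from its base state and gives $X$ its base state. This proves the claim.

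\emph{The new family.} The new base is the end of the base run, where everybody is idle. The new $C_j$ is the end of $E_{\{j\}}$. Add to $D_j$ every cell whose final influence set meets $Z_j$. In the DSM model, add also the partitions of the covers among these cells.

Each added cell was accessed in the base run or lay in a territory of $A$. So it lies in no old territory of $J'$. The cells added for different candidates are disjoint, by~(i) and~(ii), since each nonempty $\Inf^*(X)$ is contained in $\Inf^*(q)$ for the last $q$ that modified $X$. By~(a) and~(b), $E_S$ ends in the new $C_S$. All covers are signaled. So $F_1$--$F_4$ hold.

\emph{The remaining movers.} The movers that have not yet moved have no type or were left over. Let $\sigma_j$ consist of one step by each such mover of $j$. Suppose $\sigma_j$ modifies $X\notin D_j$, and let $e$ be the value of $X$ in the new base. The first such modification is made by a mover of type $(X,h)$ or $(X,e,h)$ for some $h$. There are at most $2(a+1)$ such types, each with fewer than $T$ leftover candidates. So Lemma~\ref{lem:private} applies with $v=s$ and $m=2T(a+1)+1$.

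Every mover has now taken one step, which was charged because the mover stayed ready. Apart from the one candidate in the CS, each loss in the round was by a factor polynomial in $sUR$.
\end{proof}

\subsection{Epochs and the finishing schedule}

An \emph{epoch} is a waiter round followed by $a+1$ carrier rounds. By Lemma~\ref{lem:round}, after a round every carrier has smaller rank than the largest rank of a mover in that round. So the ranks of carriers are at most $a$ after the waiter round, and are $0$ after $a$ carrier rounds. A carrier of rank $0$ cannot be ready, so it becomes idle in the preparation of the last round. Thus no carriers remain, and the next epoch can begin.

Each epoch makes every surviving candidate perform an RMR in Try without being signaled. Hence nobody survives $r+1$ epochs. If $sU\le Q$ in all rounds, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:main}
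\log n\le \kappa\,(r+1)(a+2)\log(QR).
\end{equation}

It remains to choose finishing schedules that keep $Q$ small. Our schedule is a sequence of \emph{passes}. In a pass, each non-idle cover in turn first takes quiet steps until it is ready or idle. Then each non-idle cover takes one step, which is charged. The steps on each variable are ordered as follows: first the reads and the CAS operations that would not change its present value, then the other CAS operations, and then the FAS operations. All covers are idle after $a+1$ passes.

\begin{lemma}\label{lem:pass}
After pass $i$, every influence set has size at most $\gamma^i$, where $\gamma=3$ in the CC model and $\gamma=3(b+1)$ in the DSM model.
\end{lemma}

\begin{proof}
In the CC model, a quiet read of $X$ by $q$ changes no set. Either $X$ has not been modified in Phase~3, and $\Inf(X)=\emptyset$, or $q$ has read $X$ since its last modification, and $\Inf(X)\subseteq\Inf(q)$. In the DSM model, a cover takes at most $b$ quiet steps, all in its own partition. So each set after the quiet steps lies in the union of at most $b+1$ sets from the start of the pass.

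Now let all sets have size at most $u$ before the charged steps, and consider one variable $X$. The first group leaves $\Inf(X)$ unchanged. In the second group the first CAS changes $X$, so the others fail, and $|\Inf(X)|\le2u$. Each FAS resets $\Inf(X)$ to a set of size at most $u$. Each cover takes one step, so its set grows to size at most $3u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}, parts 1 and 2]
Take $B=\emptyset$ and $U=\gamma^{a+1}$. Give a process of rank $h$ the \emph{weight} $\beta^h$, where $\beta=2\gamma$. Suppose that in some round the movers of each candidate have total weight at most $\Phi$. Let $h(q)$ be the rank of cover $q$ before Phase~2. All $T$ candidates in the block of $q$ have a mover of the same type, and hence of the same rank. Different blocks account for different movers, so
\[
T\sum_q\beta^{h(q)}\le N\Phi .
\]

For a candidate $j$ and a cover $q$ with $\Inf^*(q)\cap Z_j\neq\emptyset$, let $i(q,j)\ge1$ be the first pass at whose end $\Inf(q)$ meets $Z_j$. If $q$ becomes a carrier of $j$, it has taken a charged step in Phase~2 and in each pass before $i(q,j)$. So its rank is at most $h(q)-i(q,j)$, and the new carriers of $j$ weigh at most $w_j=\sum_q\beta^{h(q)-i(q,j)}$. By Lemma~\ref{lem:pass}, for fixed $q$ at most $T\gamma^i$ candidates have $i(q,j)=i$. Therefore
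\[
\sum_j w_j\le\sum_q\sum_{i\ge1}T\gamma^i\beta^{h(q)-i}= T\sum_q\beta^{h(q)}\le N\Phi .
\]
The set $Y=\{j: w_j>4\Phi\}$ thus has at most $N/4$ members. After the round, the carriers of each survivor weigh at most $5\Phi$.

Each epoch starts with $\Phi=\beta^{a+1}$, and every carrier weighs at least $1$. So $s=5^{a+2}\beta^{a+1}$ is valid in all rounds, and we can take $\log Q=O(a\log\gamma)$. Now~\eqref{eq:main} gives $\log n=O(ra(a\log\gamma+\log r))$, as required.
\end{proof}

Part~3 needs a different finishing schedule, which is given in Appendix~\ref{app:dsm}.

\appendix

\section{Proof of the Invariant}\label{app:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Lines~1 and~6 never change a key, because no CAS at Line~11 can succeed between their read and their write. At Line~1 the slot holds $\bot$. At Line~6 it holds the current owner, which equals $o$ for every aborter that is inside.

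\emph{Invariant $I_1$.} A key becomes listed only at Line~11. The value of $L$ is then still $(o,P)$, so the key is $\key_P(j)$. The ticket $\pred$ has performed its FAS, is live, and is not the owner. By Lemma~\ref{lem:me} it is waiting. It stops waiting either at Line~12, which clears the key, or by a grant.

A listed ticket has a successor that is never granted, so it is never in \V{Hand}. A ticket that a granting call reads from \V{Tail} has no successor at that moment. So it is not listed then, and by Lemma~\ref{lem:freeze} it is not listed at the grant. Hence a listed ticket is granted only through \V{Next}. By $I_3$, applied inductively at the earlier read of $\V{Next}[P]$, such a grant goes to the ticket with the least listed key and moves the cursor to that key. This unlists that key and no other. The other listed keys lie in the new range $(P,P+K]$.

\emph{Invariant $I_2$.} Let $\sigma$ be waiting and not in \V{Tail}, and suppose its successor $\rho$ is no longer live. If $\rho$ was granted, it wrote $\sigma$ to \V{Hand} while it was live. The next granting call would see $\rho$ not live, then read $\sigma$ from \V{Hand}, and grant $\sigma$. So there has been no later grant, and \V{Hand} still holds $\sigma$.

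If $\rho$ was not granted, it performed the CAS at Line~11, since $\sigma$ has never been the owner. That CAS succeeded, because only $\rho$ can change the slot of $\sigma$ while $\sigma$ remains live. As shown above, $\sigma$ then stays listed for as long as it waits.

\emph{Invariant $I_3$.} It holds initially. A grant either leaves the list alone or moves the cursor to its least key, and both preserve $I_3$. All other changes to the keys and to \V{Next} occur during \emph{sessions}, the maximal intervals in which somebody is inside. Consider one session, and assume $I_3$ at its start. The cursor $P$ is constant during the session, and all leaves of the \V{Slot} tree are settled at both ends. Every index used at Line~22 lies in $[P,P+K]$, and these integers are distinct modulo $2K$.

At the end of the session, let $x$ be $P$ or a listed key. Let $y$ be the least listed key above $x$, or $P+K$ if there is none. Call the integers in $[x,y]\setminus\{P\}$, and their leaves, \emph{relevant}. Let $t$ be the earliest time in the session from which all relevant leaves stay settled to its end. Their values do not change after $t$.

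By Lemma~\ref{lem:tools}(ii), after $t$ a subtree whose leaves are all relevant and unlisted has value at most $P$. A subtree that contains a relevant listed leaf has value above $P$. The search $\V{Succ}_P(x)$ reads only roots of these two kinds, and so does $\V{Prev}_P(k)$ for $k\in(x,y]$. So if they start after $t$, the former returns the value that $I_3$ requires for $\V{Next}[x]$, and the latter returns $x$.

If no relevant leaf changes in the session, then $t$ is its start. In that case $\V{Next}[x]$ was correct at the start, and every value written to it is correct. Otherwise, at time $t$ some call of \V{Repair} has just finished propagating the leaf of a relevant $k$. Either $k=x$ or $\V{Prev}_P(k)$ returns $x$, so this call goes on to refresh $\V{Next}[x]$. By Lemma~\ref{lem:tools}(i), the final value of $\V{Next}[x]$ comes from a search that started after $t$, and is therefore correct.
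\end{proof}

\section{The DSM Lower Bound for Arbitrary Abort-Time}\label{app:dsm}

\begin{proof}[Proof of Theorem~\ref{thm:lb}, part 3]
With many local steps, a cover could learn from everybody who writes into its partition. We finish such covers early, and put everything that influences them into $B$.

Start Phase~3 with $B=\emptyset$. In this proof, the \emph{size} of a set is the number of its elements outside the current $B$. For a cover $q$, let $\Inf^+(q)$ be the union of $\Inf(q)$ and the sets of all variables in its partition. Put
\[
\lambda=20s(a+1)^2,\qquad u_0=1,\qquad u_{i+1}=\lambda u_i^2 .
\]
We maintain that after pass $i$, every influence set has size at most $u_i$, and so does $\Inf^+(q)$ for every non-idle cover $q$. This holds for $i=0$. Pass $i+1$ has three parts. Write $u=u_i$ and $H=8s(a+1)^2u$.

First, the covers take quiet steps as before. The sets that $q$ changes stay inside $\Inf^+(q)$, so the bound $u$ still holds.

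Second, call a non-idle cover a \emph{hub} if more than $H$ covers are about to access its partition. There are at most $M/H$ hubs. Run them one at a time until they are idle, and add the final influence set of each to $B$ when it finishes. A hub $q$ draws its set from $\Inf^+(q)$ and from at most $a$ remote variables, so it adds at most $(a+1)u$ elements to $B$. Every set that it changed is then contained in $B$, so the bound $u$ still holds. In all, this part adds at most $(a+1)uM/H=M/(8s(a+1))$ elements to $B$.

Third, the remaining non-idle covers take one step each, ordered as before. As in Lemma~\ref{lem:pass}, the sets of variables end with size at most $2u$, and those of processes with size at most $3u$. At most $H$ of these steps access the partition of a non-idle cover $q$. So $\Inf^+(q)$ has size at most $u+3u+2Hu\le\lambda u^2$.

All covers are idle after $a+1$ passes, and then $|B|\le M/(8s)$. Since $\lambda u_{i+1}=(\lambda u_i)^2$, we can take $U=\lambda^{2^{a+1}}$ in Lemma~\ref{lem:round}.

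Consider the pairs $(q,j)$ such that $Z_j$ avoids $B$ and meets $\Inf^*(q)$. By~\eqref{eq:M} there are at most $MUT\le NsU$ of them. Let $Y$ be the set of candidates that occur in more than $4sU$ pairs, so that $|Y|\le N/4$. Each survivor then has at most $5sU$ carriers, and the next round has $\lambda'=5U\lambda\le\lambda^{2^{a+2}}$.

An epoch starts with $s=1$ and has $a+2$ rounds. Hence we can take $\log Q=2^{O(a^2)}$. By~\eqref{eq:main}, $\log n=O\big(ra\,(2^{O(a^2)}+\log R)\big)$, and so $\log\log n=O(a^2+\log r)$.
\end{proof}

\end{document}
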